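# Task Decomposition for Two Cooperative Agents: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down design of a multi-agent system begins by splitting a global task into local ones. Karimadini and Lin stated that a deterministic task automaton is bisimilar to the parallel composition of its two natural projections if and only if four conditions, DC1–DC4, hold. As printed, this statement is false in both directions, and we give counterexamples with two and four states. The cause is that natural projection merges states, and may thereby create local strings that are not projections of any global string. Assuming that no such strings are created, as the original proof tacitly does, we give a short elementary proof of the statement with the four conditions unchanged. The proof applies to any two local automata that generate the projected languages. After DC3 and DC4 are modified, the same lemmas characterize two-agent decomposability for every deterministic task automaton, with no additional assumption.

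## I. Introduction

A team of agents is usually given one specification, although each member observes only some of the events in it. One would like to hand each agent a local task in such a way that the local tasks, synchronized on shared events, reproduce the global one. The question arises in distributed synthesis [4], [5], in supervisory control [6], and more recently in multi-agent reinforcement learning [7].

Karimadini and Lin [1] model the global task by a deterministic automaton $A_S$. The local task $P_i(A_S)$ is obtained by contracting the transitions that agent $i$ does not observe. Their main result [1, Theorem 1] states that $A_S$ is bisimilar to $P_1(A_S)\|P_2(A_S)$ if and only if four conditions, DC1–DC4, hold. The proof rests on eight lemmas. It constructs simulation relations along grids of interleaved strings, treats three classes of interleavings separately, and passes through auxiliary deterministic automata to make the two simulations inverse to each other.

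Several earlier works bear on this result. Morin [4] used the same contraction to study decomposition up to isomorphism, and Willner and Heymann [6] studied separability of languages. Castellani, Mukund and Thiagarajan [5] characterized the existence of a deterministic distributed implementation, up to bisimulation, by two properties: the language is a product language, and the bisimulation quotient is deterministic. Karimadini and Lin stated an $n$-agent version of their theorem in [2]. In [3] they remarked that under DC4 the problem becomes one about languages, with DC1–DC3 expressing separability, and also that projections may contain new strings. Our division of the problem into a language part and a branching part follows [5] and [3]. We also use two classical ideas. One is that language equivalence and bisimilarity coincide for determinate processes [8]. The other is that strings with the same projections differ only by exchanges of independent events [9]. Everything needed from them is proved below.

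The theorem of [1] cannot be proved exactly as printed, because both of its implications fail. Call a local automaton *exact* if it generates precisely the projection of the global language. The original argument uses this property without stating it, and $P_i(A_S)$ need not have it. For a deterministic task automaton and two agents, we prove the following.

1. For exact local automata, DC1–DC4 are necessary and sufficient (Theorem 1). This is the theorem of [1] with its tacit assumption made explicit.
2. For the natural projections, exact or not, the characterization holds once DC3 and DC4 are quantified over the appropriate sets of strings (Theorem 2).

Both results follow from three short lemmas. The only relation we construct is "reached by the same string". No bisimulation quotient, auxiliary deterministic automaton or congruence property is needed.

Section II contains the definitions and the two counterexamples. Sections III and IV prove Theorems 1 and 2, Section V illustrates the modified conditions, and Section VI concludes. The three lemmas are proved in the Appendix.

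## II. Problem formulation

**Definition 1 (Automaton).** An automaton $A=(Q,q_0,E,\delta)$ has a state set $Q$, an initial state $q_0$, an event set $E$ and transitions $\delta\subseteq Q\times E\times Q$. We write $q\xrightarrow{s}q'$ if a path labelled $s\in E^*$ leads from $q$ to $q'$. As in [1], states that are not reachable from $q_0$ are discarded. The set of labels of paths starting at $q$ is $L(q)$, and $L(A)=L(q_0)$. The automaton is *deterministic* if each state has at most one successor under each event.

The sets $L(q)$ are prefix-closed, and $s\in L(q)$ is written $\delta(q,s)!$ in [1]. For a language $K$, put $s^{-1}K=\{t: st\in K\}$.

Throughout, $A_S=(Q,q_0,E,\delta)$ is deterministic, $L=L(A_S)$ and $E=E_1\cup E_2$. By determinism,

$$q_0\xrightarrow{s}q\quad\Longrightarrow\quad L(q)=s^{-1}L. \tag{1}$$

The events in $E_1\cap E_2$ are *common*, and the other events of $E_i$ are *private* to agent $i$. A *local automaton* $A_i$ is any automaton over $E_i$, possibly nondeterministic. Its initial state is denoted by $x_i^0$.

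**Definition 2 (Bisimulation).** Two automata are bisimilar, written $\cong$, if some relation between their states contains the pair of initial states and has the following property: for every related pair, each transition of either state is matched by an equally labelled transition of the other, with related targets.

By induction on strings, related states have the same language.

**Definition 3 (Projection and interleaving of strings).** The map $p_i:E^*\to E_i^*$ erases the events outside $E_i$. For $K_i\subseteq E_i^*$, let

$$K_1\|K_2=\{w\in E^*: p_1(w)\in K_1,\ p_2(w)\in K_2\}.$$

The interleaving of $u\in E_1^*$ and $v\in E_2^*$ is $u|v=\overline{u}\,\|\,\overline{v}$, where a bar denotes the set of prefixes.

**Remark 1.** Thus $u$ and $v$ synchronize on all common events, as they do in the proofs of [1] and explicitly in [3]. Read literally, Definitions 11 and 12 of [1] synchronize only the events that occur in both strings. That reading cannot be intended: it puts $abc$ in $ab|ac$, so DC3 below would reject the task $\overline{\{ab,ac\}}$ even when both agents observe every event. Our two counterexamples are valid under either reading.

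**Definition 4 (Parallel composition).** The automaton $A_1\|A_2$ has pairs of local states as its states and starts at $(x_1^0,x_2^0)$. On an event $e$, each component with $e\in E_i$ takes an $e$-transition, and any other component stays where it is.

By induction on $s$,

$$(x_1,x_2)\xrightarrow{s}(x_1',x_2')\quad\Longleftrightarrow\quad x_i\xrightarrow{p_i(s)}x_i'\ \text{ for } i=1,2. \tag{2}$$

In particular, the language of $(x_1,x_2)$ is $L(x_1)\|L(x_2)$.

**Definition 5 (Natural projection and decomposability [1]).** Let $\sim_i$ be the least equivalence relation on $Q$ such that $q\sim_i q'$ whenever $q\xrightarrow{e}q'$ with $e\notin E_i$. The states of $P_i(A_S)$ are the classes $[q]_i$, and its initial state is $[q_0]_i$. It has a transition $[q]_i\xrightarrow{e}[q']_i$ for each transition $q\xrightarrow{e}q'$ with $e\in E_i$. The task $A_S$ is *decomposable* if $A_S\cong P_1(A_S)\|P_2(A_S)$.

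Every path of $A_S$ projects to a path of $P_i(A_S)$, so

$$p_i(L)\subseteq L(P_i(A_S)). \tag{3}$$

**Definition 6 (Exactness).** A local automaton $A_i$ is *exact* if $L(A_i)=p_i(L)$.

**Definition 7 (Decomposability conditions [1]).** The following are required for all $q\in Q$, $e_1\in E_1\setminus E_2$, $e_2\in E_2\setminus E_1$ and $s,s'\in E^*$.

- **DC1:** If $e_1,e_2\in L(q)$, then $e_1e_2,\ e_2e_1\in L(q)$.
- **DC2:** $e_1e_2s\in L(q)$ if and only if $e_2e_1s\in L(q)$.
- **DC3:** If $s,s'\in L(q)$ are distinct and have the same first common event, then $p_1(s)|p_2(s')$ and $p_1(s')|p_2(s)$ are contained in $L(q)$.
- **DC4:** In each local automaton $A_i$, if $x\xrightarrow{e}x'$ and $x\xrightarrow{e}x''$, then $L(x')=L(x'')$.

**Problem 1.** With $A_i=P_i(A_S)$, are DC1–DC4 equivalent to decomposability for every deterministic $A_S$?

Theorem 1 of [1] says that they are. The next two examples show that neither implication holds in general.

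**Example 1 (The conditions are not sufficient).** Let $E_1=\{a,e_1\}$ and $E_2=\{a,e_2\}$, and let $A_S$ have the five transitions

$$q_0\xrightarrow{a,\ e_1,\ e_2}q_1,\qquad q_1\xrightarrow{e_1,\ e_2}q_1 .$$

Both private events are enabled everywhere and lead to $q_1$, so DC1 and DC2 hold. A string containing $a$ can start only at $q_0$, and lies in $a\{e_1,e_2\}^*$. Since $ae_1^m|ae_2^n\subseteq L$ for all $m,n\ge0$, DC3 holds. Each projection merges $q_0$ with $q_1$, so $P_i(A_S)$ is a single state with loops $a$ and $e_i$, and DC4 holds.

However, $P_1(A_S)\|P_2(A_S)$ generates $aa$, which is not in $L$. Hence $A_S$ is not decomposable.

**Example 2 (The conditions are not necessary).** Let $E_1=\{a\}$ and $E_2=\{a,e_2\}$, and let $A_S$ have the four transitions

$$q_0\xrightarrow{e_2}q_1,\qquad q_1\xrightarrow{a,\ e_2}q_2,\qquad q_0\xrightarrow{a}q_3 .$$

Then $P_2(A_S)=A_S$. The projection $P_1(A_S)$ has states $X=\{q_0,q_1,q_2\}$ and $Y=\{q_3\}$, with transitions $X\xrightarrow{a}X$ and $X\xrightarrow{a}Y$. Since $a\in L(X)\setminus L(Y)$, DC4 fails.

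In the composition, $q_0$ and $q_1$ occur only together with $X$, which never blocks $a$. Pairs whose second component is $q_2$ or $q_3$ have no transitions. Relating each reachable pair to its second component is therefore a bisimulation, and $A_S$ is decomposable. The theorem of [2] also asserts the necessity of DC4, so this example applies to it as well.

In both examples $P_1(A_S)$ generates $aa\notin p_1(L)$, so it is not exact. The proof of [1, Lemma 2] overlooks this possibility: it treats every path from the initial state of $P_i(A_S)$ as the projection of a path from $q_0$.

**Problem 2.** Do DC1–DC4 characterize decomposability when the projections are exact, and what should replace them in general?

## III. Task decomposition for two agents

A composition can fail to be bisimilar to $A_S$ in two ways. It may generate an illegal string, or it may reach a state that refuses a legal continuation. The first lemma shows that the second failure can be detected in one agent at a time.

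**Lemma 1.** For arbitrary local automata $A_1$ and $A_2$, we have $A_S\cong A_1\|A_2$ if and only if

$$L(A_1)\|L(A_2)\subseteq L \tag{4}$$

and the following condition holds.

- **DC4′:** For $i=1,2$, if $x_i^0\xrightarrow{u}x$ in $A_i$, then $u^{-1}p_i(L)\subseteq L(x)$.

*Proof.* Appendix A. ∎

The second lemma records what DC1 and DC2 say about private events.

**Lemma 2.** Suppose that DC1 and DC2 hold.

(a) If $p_1(s)=p_1(s')$ and $p_2(s)=p_2(s')$, then $s\in L(q)\Leftrightarrow s'\in L(q)$ for every $q$.

(b) If $q\sim_i q'$ and $u$ consists of private events of agent $i$, then $u\in L(q)\Leftrightarrow u\in L(q')$.

(c) If $w$ contains no common event and $p_1(w),p_2(w)\in L$, then $w\in L$.

*Proof.* Appendix B. ∎

Parts (a) and (c) handle the two cases that DC3 leaves out: equal strings, and strings with no common event. This gives the third lemma.

**Lemma 3.** DC1, DC2 and DC3 hold if and only if $p_1(L)\|p_2(L)\subseteq L$.

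*Proof.* Appendix C. ∎

**Theorem 1.** Let $A_S$ be a deterministic automaton over $E_1\cup E_2$, and let $A_1,A_2$ be exact local automata. Then $A_S\cong A_1\|A_2$ if and only if DC1–DC4 hold. In particular, if $P_1(A_S)$ and $P_2(A_S)$ are exact, then $A_S$ is decomposable if and only if DC1–DC4 hold.

*Proof.* By exactness and Lemma 3, inclusion (4) is equivalent to DC1–DC3. By Lemma 1, it remains to show that DC4′ is equivalent to DC4.

A state $x$ reached by $u$ always satisfies $L(x)\subseteq u^{-1}L(A_i)$. By exactness, DC4′ therefore says that

$$x_i^0\xrightarrow{u}x\quad\Longrightarrow\quad L(x)=u^{-1}L(A_i). \tag{5}$$

This implies DC4, because two $e$-successors of one state are reached by a common string.

Conversely, $e^{-1}L(x)$ is the union of the languages of the $e$-successors of $x$. Under DC4 these languages are equal, so $L(x')=e^{-1}L(x)$ for every transition $x\xrightarrow{e}x'$. Applying this along a path labelled $u$ gives (5). ∎

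**Remark 2.** Every $A_S$ has exact local automata, given by the usual elimination of silent moves. Keep the states and the initial state of $A_S$. For $e\in E_i$, draw an $e$-transition from $q$ to $q'$ whenever $q\xrightarrow{he}q'$ for some $h\in(E\setminus E_i)^*$. The result generates $p_i(L)$. If this construction replaces the merging of states in Definition 5, Theorem 1 shows that DC1–DC4 characterize the resulting notion of decomposability for all deterministic tasks.

## IV. Decomposition without exactness

We now keep the projections of Definition 5 and drop the assumption of exactness. The examples show what must change. Condition DC3 is meant to exclude illegal strings, but it tests only projections of global strings, whereas the agents can execute every string of their local automata. Condition DC4 is meant to protect legal strings, but it tests every local string, including those that no legal behavior needs.

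The two ranges should therefore be exchanged. For DC4 this leads to DC4′, and for DC3 it leads to the following condition.

- **DC3′:** If $u\in L(A_1)$ and $v\in L(A_2)$ have the same first common event, then $u|v\subseteq L$.

**Theorem 2.** Let $A_S$ be any deterministic automaton over $E_1\cup E_2$, and let $A_i=P_i(A_S)$. Then $A_S$ is decomposable if and only if DC1, DC2, DC3′ and DC4′ hold.

*Proof.* By Lemma 1, it suffices to show that (4) is equivalent to DC1, DC2 and DC3′.

Inclusion (4) gives DC3′, since the languages $L(A_i)$ are prefix-closed. By (3) and Lemma 3, it also gives DC1 and DC2.

Conversely, assume the three conditions and let $w\in L(A_1)\|L(A_2)$. If $w$ contains a common event, then $w\in p_1(w)|p_2(w)\subseteq L$ by DC3′.

For the remaining case, we claim that $u\in L([q]_i)$ implies $u\in L(q)$ whenever $u$ consists of private events of agent $i$. We use induction on the length of $u$, the empty string being trivial. If $u=eu'$, then $A_S$ has a transition $q'\xrightarrow{e}q''$ with $q'\sim_i q$ and $u'\in L([q'']_i)$. By induction $u'\in L(q'')$. Hence $u\in L(q')$, and Lemma 2(b) gives $u\in L(q)$.

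If $w$ contains no common event, the claim at $q_0$ gives $p_1(w),p_2(w)\in L$. Then $w\in L$ by Lemma 2(c). ∎

**Remark 3.** By (3) and Lemmas 1 and 3, the original conditions DC1–DC3 are necessary for decomposability whether or not the projections are exact.

## V. Example

Theorem 2 classifies both counterexamples correctly. In Example 1, DC3′ fails for $u=v=aa$. In Example 2 we have $p_1(L)=\{\varepsilon,a\}$, so DC4′ asks only for the empty string after $a$, and the difference between $X$ and $Y$ is harmless.

Inexact projections already occur in [1, Example 1]. There $E_1=\{a,b,e_1\}$ and $E_2=\{a,b,e_2,e_4\}$, and the transitions are

$$q_0\xrightarrow{a}q_1\xrightarrow{e_1}q_3,\qquad q_0\xrightarrow{e_2}q_2\xrightarrow{e_4}q_3,\qquad q_3\xrightarrow{b}q_4 .$$

The projections generate $\overline{(ae_1)^*b}$ and $\overline{\{ab,\ e_2e_4b\}}$. The first language is infinite although $L$ is finite, so $P_1(A_S)$ is not exact.

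Private events of different agents are never enabled together or in succession, so DC1 and DC2 hold. Both projections are deterministic, so DC4′ follows from (3). The interleavings in DC3′ consist of prefixes of $ae_1b$ when the first common event is $a$, and of prefixes of $e_2e_4b$ when it is $b$. All of these lie in $L$, and Theorem 2 confirms that the task is decomposable.

## VI. Conclusion

For a deterministic task and two agents, DC1–DC3 say that the task language is the product of its projections, and DC4 says that the language of a local state depends only on the string that led to it. For exact local automata, these two properties together are equivalent to bisimilarity of the task and the composition. Merging states can destroy exactness, and the characterization of [1] can then fail in either direction. Replacing DC3 and DC4 by DC3′ and DC4′ restores it for all deterministic task automata.

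## VII. Appendix

### A. Proof for Lemma 1

**Sufficiency.** Relate $q$ to $(x_1,x_2)$ if some string $s$ leads to both from the respective initial states. The initial states are related, and any $e$-successors of a related pair are related through $se$. So it is enough to show that related states enable the same events.

If $(x_1,x_2)$ enables $e$, then $se\in L$ by (2) and (4), and $q$ enables $e$ by (1).

If $q$ enables $e$, then $p_i(s)p_i(e)\in p_i(L)$ for $i=1,2$. Since $p_i(s)$ leads to $x_i$, DC4′ gives $p_i(e)\in L(x_i)$. By (2), $(x_1,x_2)$ enables $e$.

**Necessity.** A bisimulation matches a path $(x_1^0,x_2^0)\xrightarrow{s}(x,y)$ with a path $q_0\xrightarrow{s}q$ that ends in a related state. By (1) and (2),

$$L(x)\|L(y)=L(q)=s^{-1}L. \tag{6}$$

Taking $s=\varepsilon$ gives $L(A_1)\|L(A_2)=L$, and hence (4).

By symmetry, it suffices to prove DC4′ for $i=1$. Let $x_1^0\xrightarrow{u}x$ and $ut\in p_1(L)$. Choose $sr\in L$ with $p_1(s)=u$ and $p_1(r)=t$. Since $s\in L=L(A_1)\|L(A_2)$, the string $p_2(s)$ leads to some state $y$ of $A_2$. By (2), $s$ leads to $(x,y)$. Now (6) gives $r\in L(x)\|L(y)$, so $t\in L(x)$. ∎

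### B. Proof for Lemma 2

(a) For private events $e_1,e_2$ of agents 1 and 2, and any strings $r,t$,

$$re_1e_2t\in L(q)\iff re_2e_1t\in L(q).$$

Indeed, both sides are false if $r\notin L(q)$, and otherwise this is DC2 at the state reached from $q$ by $r$.

Such exchanges preserve both projections. They bring any string to the form

$$u_0v_0\,a_1\,u_1v_1\cdots a_k\,u_kv_k,$$

where the $a_j$ are common events, and $u_j$ and $v_j$ are strings of private events of agents 1 and 2, respectively. This form is determined by its projections $u_0a_1u_1\cdots a_ku_k$ and $v_0a_1v_1\cdots a_kv_k$. It is therefore the same for $s$ and $s'$.

(b) By the definition of $\sim_i$, it suffices to treat a single transition $q\xrightarrow{e}q'$ with $e\notin E_i$. Then

$$u\in L(q')\iff eu\in L(q)\iff ue\in L(q)\iff u\in L(q).$$

The first equivalence is determinism, and the second is (a). In the third, the forward direction is prefix closure. The backward direction holds because, by DC1, $e$ stays enabled after each event of $u$.

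(c) The string $p_1(w)$ contains no event of $E_2$, so it leads from $q_0$ to a state $q\sim_2 q_0$. By (b), $p_2(w)\in L(q)$. Hence $p_1(w)p_2(w)\in L$, and $w\in L$ by (a). ∎

### C. Proof for Lemma 3

**Sufficiency.** Assume DC1–DC3. Let $p_1(w)=p_1(s)$ and $p_2(w)=p_2(s')$ with $s,s'\in L$. We must show that $w\in L$. The strings $w$, $s$ and $s'$ have the same subsequence of common events.

Suppose that this subsequence is nonempty. If $s\neq s'$, then $w\in p_1(s)|p_2(s')\subseteq L$ by DC3. If $s=s'$, then $w\in L$ by Lemma 2(a).

Suppose that it is empty. By Lemma 2(a), $L$ contains $p_1(s)p_2(s)$ and $p_2(s')p_1(s')$, and hence their prefixes $p_1(w)$ and $p_2(w)$. Then $w\in L$ by Lemma 2(c).

**Necessity.** Assume $p_1(L)\|p_2(L)\subseteq L$, and let $q_0\xrightarrow{r}q$. If $t,t'\in L(q)$, $p_1(w)=p_1(t)$ and $p_2(w)=p_2(t')$, then $rw\in p_1(L)\|p_2(L)\subseteq L$. By (1), $w\in L(q)$. Each condition is an instance of this observation.

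- For DC1, take $t=e_1$ and $t'=e_2$.
- For DC2, take $t=t'$ to be one of $e_1e_2s$ and $e_2e_1s$, and $w$ to be the other.
- For DC3, take $t$ and $t'$ to be prefixes of $s$ and $s'$, in either order. ∎
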